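# The zero-noise limit of a mean field model with path preferences: a counterexample, and a sharp rate for two routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagagiolo, Maggistro and Pesenti proved that their network flow model with path preferences has a mean field equilibrium $\rho_\beta$ for each value of the logit parameter $\beta$. They conjectured that $\rho_\beta$ converges as $\beta\to+\infty$. We disprove this on their five-link network, with constant throughput and nondecreasing Lipschitz congestion costs for which the equilibrium is unique for every $\beta$. We then consider instances with constant throughput in which the choice reduces to two routes, whose costs are $C^3$ with positive derivative. For these the limit exists. Under a nondegeneracy condition the error is $O(\beta^{-2/3})$, and we prove a matching lower bound on an open set of such instances, which includes affine costs. On that set the limit equalizes the two route costs in finite time, after infinitely many changes of the best route.

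*Index Terms:* mean field games; path preference dynamics; zero-noise limit; chattering.

## I. INTRODUCTION

Route choice is often described by a logit rule, whose parameter $\beta$ measures how accurately agents perceive costs. One expects to recover perfectly informed agents as $\beta\to+\infty$. For example, take a static network of two parallel links with smooth costs of positive derivative and an interior Wardrop equilibrium. The implicit function theorem shows that the logit equilibrium approaches it with error $O(1/\beta)$.

Mean field games [1], [2] describe agents who anticipate future congestion. Building on the tourist flow model of [3], Bagagiolo, Maggistro and Pesenti [4] coupled such a game on a network with the noisy best response dynamics of [5]. They proved that an equilibrium $\rho_\beta$ exists for each finite $\beta$ when the congestion costs are Lipschitz. In [4, Remark 4] they conjectured that $\rho_\beta$ has a limit as $\beta\to+\infty$. Their later work [6] proves existence at fixed $\beta$ for a model with different preference and outflow laws. To our knowledge, the conjecture has remained open and no convergence rate is known for the model of [4].

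Zero-noise limits have been studied in other settings. Entropic regularizations of linear programs converge [7]. Gibbs measures [8], [9] and entropic transport plans [10] may fail to converge, and we borrow from these counterexamples the idea of data that act on a sequence of separated scales. Infinitely many switches in finite time are familiar from Fuller's problem [11], and fast switches in relay systems are analyzed in [12]. In particular, the constant coefficient equation $y'''=\pm\operatorname{sgn}y$ has known self-similar oscillating solutions, whose scale factor is the square of the golden ratio [13], [14]. The auxiliary function $yy''-(y')^2/2$, which we use, is classical for third order equations [15].

Our first result (Theorem 1) is that the conjecture is false. The example has constant throughput, monotone Lipschitz costs and exactly one equilibrium for each $\beta$, so no selection of equilibria can restore convergence.

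Our other results show how much can be recovered. They concern *two-route instances*, namely two parallel links, or the five-link network with long and expensive downstream links. We assume constant throughput and, on the two links leaving the origin, $C^3$ costs with positive derivative. Then the limit exists and the error is $O(\beta^{-1/2})$. If the limit is nondegenerate, the error is $O(\beta^{-2/3})$ (Theorem 2). The exponent $2/3$ is exact for an open dense set of instances near any symmetric one in which agents move (Theorem 3). Thus the static rate $1/\beta$ fails even for affine costs.

Both phenomena come from a loop of three integrations in the model of [4]. Preferences integrate the logit response, masses integrate the preferences, and costs integrate the future masses.

Section II recalls the model and reduces it to a boundary value problem. Section III contains the counterexample, and Section IV the upper and lower bounds. Section V lists what remains open.

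## II. MODEL DESCRIPTION

### A. Network characteristics

The network $\mathcal G_5$ of [4] has origin $o$, destination $d$, two further nodes $o',o''$, and links
$$e_1=(o,o'),\quad e_2=(o,o''),\quad e_3=(o',o''),\quad e_4=(o',d),\quad e_5=(o'',d).$$
Its paths are $p_1=(e_1,e_4)$, $p_2=(e_2,e_5)$ and $p_3=(e_1,e_3,e_5)$. We also use the network $\mathcal G_2$ made of two parallel links $p_1=(e_1)$ and $p_2=(e_2)$ from $o$ to $d$.

We identify links with their indices. Link $e$ has length $\ell_e>0$, mass $\rho_e(t)$ for $t\in[0,T]$, and congestion cost $\varphi_e:[0,\rho_{\max}]\to[0,+\infty)$. Inside time integrals, $\varphi_e$ stands for $\varphi_e(\rho_e(s))$. The uniform norm is written $\|\cdot\|$.

### B. Agents' dynamics and costs

An agent entering link $e$ at time $t$ either stays at its tail, with speed $u^e(t)=0$, or reaches its head at a time $\tau\le T$, with speed $u^e(t)=\ell_e/(\tau-t)$. Distance left at time $T$ is charged at a rate $\alpha>0$. Given $\rho$, the value functions are those of [4, (16)–(22)]. If $e$ ends at $d$, a moving agent takes $\tau=T$, and
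$$V^e(t)=w_e(t)+\int_t^T\varphi_e,\qquad w_e(t)=\min\Big\{\alpha\ell_e,\frac{\ell_e^2}{2(T-t)}\Big\}.\tag{1}$$
For the other links,
$$V^e(t)=\min\Big\{\alpha L_e+\int_t^T\varphi_e,\ \inf_{t<\tau\le T}\Big[\frac{\ell_e^2}{2(\tau-t)}+\int_t^\tau\varphi_e+\min_jV^j(\tau)\Big]\Big\}.\tag{2}$$
Here $j$ ranges over the links that follow $e$, and $L_e$ is the length of the shortest path to $d$ beginning with $e$.

The cost $J^p(t)$ is the sum of the link costs paid along $p$ by an agent who starts at time $t$ and uses the optimal control on each link. Links that are never reached contribute nothing, as made explicit in [6]. For a constant throughput $\lambda$, the path preferences and the masses obey
$$\dot z_p=\eta\Big(\lambda\frac{e^{-\beta J^p}}{\sum_{p'}e^{-\beta J^{p'}}}-z_p\Big),\qquad \dot\rho_e=G_e(z)I_e-k_e\rho_e,\qquad k_e=\frac{u^e}{\ell_e},\tag{3}$$
where $\eta>0$. The flow $I_e$ into the tail of $e$ equals $\lambda$ at $o$. At the other nodes it is the sum of the outflows $k_j\rho_j$ of the incoming links. The fractions $G_e(z)$ split this flow in proportion to $\sum_{p\ni e}z_p$.

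A *mean field (MF) equilibrium* is a mass evolution $\rho$ that is reproduced by (1)–(3). When several controls are optimal, [4] lets the agents split among them, so that $k_e$ is a convex combination of the corresponding values. In all equilibria below, ties occur at finitely many instants only.

We work under the following hypotheses, which are special cases of those in [4].

**(H1)** The throughput $\lambda>0$ is constant, $\rho_{\max}\ge\max\{\lambda,\lambda T\}$, and the flow capacities are not binding.

**(H2)** $\rho(0)=0$, $z_{p_1}(0)=\lambda x_0$ and $z_{p_2}(0)=\lambda(1-x_0)$, with $0<x_0<1$. On $\mathcal G_5$, $z_{p_3}(0)=0$.

**(H3)** Every $\varphi_e$ is Lipschitz and nondecreasing.

### C. Reduction to the cost gap

Let $x=G_1(z)$ be the fraction of agents entering $e_1$. Let $\sigma$ be the total logit weight of the paths through $e_1$, and let $D=J^{p_2}-J^{p_1}$. Put $S(v)=1/(1+e^{-v})$. All our instances will reduce to the system
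$$\dot x=\eta(\sigma-x),\qquad \dot\rho_1=\lambda x-k_1\rho_1,\qquad \dot\rho_2=\lambda(1-x)-k_2\rho_2,\tag{4}$$
$$D(t)=g(t)+\int_t^T(\varphi_2-\varphi_1),\tag{5}$$
$$\sigma=S(\beta D+b),\tag{6}$$
with $x(0)=x_0$, $\rho_1(0)=\rho_2(0)=0$, and functions $k_1,k_2,g,b$ that do not depend on $\rho$. On $\mathcal G_2$ we have $b=0$. On $\mathcal G_5$,
$$b=\log\big(1+e^{-\beta(J^{p_3}-J^{p_1})}\big).$$

**Lemma 1.** *Assume (H1)–(H3). Let $k_1,k_2\ge0$ and $b$ be bounded and measurable, and let $g$ be continuous. Then (4)–(6) has exactly one solution for every $\beta>0$.*

*Proof.* Put $Y=D-g$, so that $\dot Y=\varphi_1(\rho_1)-\varphi_2(\rho_2)$ and $Y(T)=0$. For each value of $Y(0)$, the forward problem has a unique solution, with $x\in[0,1]$ and $\rho_e\in[0,\lambda T]$.

In the variables $(x,\rho_1,-\rho_2,Y)$, the difference of two solutions satisfies a linear system with bounded coefficients and nonnegative off-diagonal entries. Such a system preserves the nonnegative orthant. Hence $Y(T)-Y(0)$ is a continuous nondecreasing function of $Y(0)$, and exactly one value of $Y(0)$ gives $Y(T)=0$. ∎

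**Definition 1.** A *two-route instance* satisfies (H1)–(H3) and is either any instance on $\mathcal G_2$, or an instance on $\mathcal G_5$ with
$$\min\{\ell_3,\ell_4,\ell_5\}>2\alpha T,\qquad \Delta:=\alpha(\ell_3+\ell_5-\ell_4)>0,$$
$$\max\{\sup\varphi_1,\sup\varphi_2\}\le\inf\varphi_4,\qquad\sup\varphi_4\le\inf\varphi_3,\qquad\sup\varphi_3\le\inf\varphi_5.$$
We set $T_e=T-\ell_e/(2\alpha)$. We also set $\gamma=0$ on $\mathcal G_2$ and $\gamma=\alpha(\ell_5-\ell_4)$ on $\mathcal G_5$.

**Lemma 2.** *A two-route instance has exactly one MF equilibrium for each $\beta>0$. It is given by (4)–(6) with*
$$k_e(t)=\frac{\mathbf 1_{\{t<T_e\}}}{T-t},\qquad g=\gamma+w_2-w_1,$$
*and with a function $b$ that takes values in $[0,\log2]$ and is constant on each side of $T_1$. On $\mathcal G_5$,*
$$0\le\rho_3\le\lambda Te^{-\beta\Delta},\qquad\rho_4(t)=\int_0^tk_1\rho_1-\rho_3(t),\qquad\rho_5(t)=\int_0^tk_2\rho_2.\tag{7}$$

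*Proof.* On $\mathcal G_2$ the reduction follows directly from (1).

On $\mathcal G_5$, staying is strictly optimal on links 4 and 5, because of their lengths. The same holds on link 3, since also $\sup\varphi_3\le\inf\varphi_5$. It follows that $V^3\ge V^4+\Delta$. For $e=1,2$ the bracket in (2) is then strictly decreasing in $\tau$, so a moving agent takes $\tau=T$. Thus
$$J^{p_1}=\alpha\ell_4+w_1+\int_t^T\varphi_1,\qquad J^{p_2}=\alpha\ell_5+w_2+\int_t^T\varphi_2.$$
The difference $J^{p_3}-J^{p_1}$ equals $\Delta$ before $T_1$ and $0$ after $T_1$. By (3) and (H2), $z_{p_3}\le e^{-\beta\Delta}z_{p_1}$ before $T_1$. Since $k_1=0$ after $T_1$, this gives (7). Lemma 1 completes the proof. ∎

## III. NON-EXISTENCE OF A ZERO-NOISE LIMIT

In this section $T=\lambda=\eta=\rho_{\max}=1$ and $x_0=1/2$. We first study (4)–(6) with $g=0$ and $k_1=k_2=k$, where $0\le k\le12$ and $k$ is smooth near $0$. The function $b$ takes values in $[0,\log2]$ and may depend on $\beta$.

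Put $m=(\rho_1+\rho_2)/2$ and $r=(\rho_1-\rho_2)/2$. Since $\dot m=1/2-km$, the function $m$ does not depend on $\sigma$. Near $0$ it is smooth, with $1/4\le\dot m\le1/2$.

For any measurable $\sigma$ with values in $[0,1]$, we have $|x-1/2|\le t/2$ and $\dot r=x-1/2-kr$. Hence
$$|r|\le\frac{t^2}4,\qquad r=P-\frac{t^2}4+O(t^3),\qquad P(t):=\int_0^t(t-s)\sigma(s)\,ds.\tag{8}$$
Both $x$ and $1-x$ are at least $e^{-1}/2$, so
$$c_0t\le\rho_e(t)\le t,\qquad c_0=e^{-13}/2,\qquad e=1,2.\tag{9}$$
The bounds (9) use only $0\le k_1,k_2\le12$.

We shall build costs that pass two binary signals from small times to large times, one through the even time scales and one through the odd ones. The value of $\beta$ decides at which scale the agents begin to respond. The parity of that scale then remains visible at a fixed positive time.

*Step 1: Construction of the costs.*

We choose a large integer $N$, and then a large integer $j_0$. Constants in $O(\cdot)$ are absolute, and $C_N$ denotes constants independent of $j_0$. Set
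$$\delta=N^{-3},\quad\varepsilon=N^{-4},\quad t_j=N^{-2j},\quad\nu_j=\delta t_{j+1}t_j=N^{-5}t_j^2,\quad h_j=\nu_jt_j,\quad\bar t=t_{j_0}.$$
Larger indices correspond to earlier times, and
$$t_{j+1}^3=N^{-12}t_{j-1}^3=h_j/N.\tag{10}$$
The interval $[t_{j+1},t_j]$ contains, in this order,
$$M_j=[(1+\varepsilon)t_{j+1},(1-\delta-\varepsilon)t_j],\quad K_j=[(1-\delta)t_j,(1-\varepsilon)t_j],\quad R_j=[(1-\varepsilon)t_j,t_j].$$
The gap $D$ will record the value of $P$ during $R_j$. This record will be masked during $M_{j-1}$ and will act on the agents during $K_{j-1}$.

Fix $B\in C_c^\infty((1-\varepsilon,1))$ with $B\ge0$ and $\int B=1$. Fix $W\in C_c^\infty((N^{-2},1-\delta))$ with $0\le W\le1$ and $W=1$ on $[(1+\varepsilon)N^{-2},1-\delta-\varepsilon]$. For $t\in(t_{j+1},t_j]$ and $j\ge j_0$, define
$$a(t)=B(t/t_j),\qquad\omega(t)=h_jW(t/t_j),\qquad\nu(t)=\nu_j.$$
Let these three functions vanish for $t>\bar t$, put $\omega(0)=0$, and set
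$$q=a\,(t^2/4-\nu/2)-\dot\omega.$$
The functions $a$ and $q$ are smooth on $(0,1]$, with
$$a\le C_N,\qquad|\dot a|\le C_N/t,\qquad|q|\le C_Nt^2,\qquad|\dot q|\le C_Nt.$$

Define $\Phi$ and $\Gamma$ on $[0,m(\bar t)]$ by
$$\Phi(0)=\Gamma(0)=0,\qquad\Phi'(m(t))=a(t)/2,\qquad\Gamma(m(t))=q(t),$$
and extend them by constants to $[0,1]$. In particular, $\Gamma=0$ on $[m(\bar t),1]$. Both functions are smooth on $(0,1]$, and
$$0\le\Phi'\le C_N,\qquad|\Phi''(s)|\le C_N/s,\qquad|\Gamma'(s)|\le C_Ns.\tag{11}$$

Let $\Psi$ be smooth, with $\Psi(0)=0$ and $0\le\Psi'\le N^{-12}$. We require $\Psi'=N^{-12}$ on $[0,\bar t]$ and $\Psi'=0$ on $[2\bar t,1]$. For $0\le\kappa\le\bar t^{\,4}$, the costs are
$$\varphi_2(s)=\Phi(s)+\Psi(s)+\kappa s,\qquad\varphi_1=\varphi_2+\Gamma.\tag{12}$$
For large $j_0$ we have $|\Gamma'|\le\Psi'$. Thus $\varphi_e(0)=0$ and $\kappa\le\varphi_e'\le C_N$, so (H3) holds. If $\kappa=0$, both costs equal the same constant $\Lambda$ on $[2\bar t,1]$.

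Write $D_0=D(0)$ and $P_j=h_j^{-1}\int_{R_j}aP\,dt$. Since $\int_{R_j}a=t_j$, the number $P_j$ is a weighted average of $P/\nu_j$ over $R_j$.

**Lemma 3.** *Let $\sigma:[0,1]\to[0,1]$ be measurable, and let $D$ be given by (4), (5) and (12). For $j\ge j_0$:*

*(a) $D=D_0-\omega+O(h_j/N)$ on $[0,(1-\varepsilon)t_j]$, and $D=D_0+O(h_j/N)$ on $[0,t_{j+1}]$;*

*(b) $D=D_0+h_j\big(P_j-1/2+O(1/N)\big)$ at $t_j$ and, if $j>j_0$, on $K_{j-1}$;*

*(c) $|D(t_{j_0})|\le h_{j_0}/N$.*

*Proof.* We have $\dot D=\varphi_1(m+r)-\varphi_2(m-r)$. Take $j_0$ so large that $m$ is increasing on $[0,2\bar t/c_0]$. On this interval, (8), (9) and (11) give
$$|\Phi(m+r)-\Phi(m-r)-ar|+|\Gamma(m+r)-q|\le C_Nt^3.$$
The remaining terms of (12) contribute at most $(N^{-12}+\kappa)t^2/2$. Using (8) again, and enlarging $j_0$, we obtain
$$\big|\dot D-a(P-\nu/2)+\dot\omega\big|\le N^{-12}t^2\qquad(0<t\le2\bar t/c_0).\tag{13}$$

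Integrate (13) from $0$. Since $0\le P\le t^2/2$, the integral of $a(P-\nu/2)$ over $R_i$ has modulus at most $t_i^3/2$. By (10), the intervals $R_i$ with $i>j$ contribute at most $h_j/N$ in total. So does the right side of (13), up to any of the times considered in (a) and (b). The interval $R_j$ contributes $h_j(P_j-1/2)$. Finally, $\omega\le h_{j+1}$ on $[0,t_{j+1}]$, and $\omega=0$ at $t_j$ and on $K_{j-1}$. This proves (a) and (b).

For $t\ge2\bar t/c_0$, both masses are at least $2\bar t$, so $|\dot D|\le\kappa$. Since $D(1)=0$, (13) gives
$$|D(\bar t)|\le N^{-12}(2\bar t/c_0)^3+\bar t^{\,4}\le N^{-6}\bar t^{\,3}$$
for $N$ large and then $j_0$ large. This is (c). ∎

*Step 2: Dependence on the noise parameter.*

**Lemma 4.** *Let $n>j_0$ and $\beta_n=\sqrt N/h_n$. The solution of (4)–(6) with $\beta=\beta_n$ has at least one of the following properties:*

*(A) $D(t_j)\ge h_j/4$ whenever $j_0\le j\le n$ and $n-j$ is even;*

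*(B) $D(t_j)\le-h_j/4$ whenever $j_0\le j\le n$ and $n-j$ is odd.*

*Proof.* Put $\zeta=2e^{-\sqrt N/4}$, and take $N$ so large that $\zeta\le N^{-6}$. For $j\le n$, equation (6) gives
$$D\ge h_j/4\ \Rightarrow\ \sigma\ge1-\zeta,\qquad D\le-h_j/4\ \Rightarrow\ \sigma\le\zeta.\tag{14}$$
Let $\sigma_0=S(\beta_nD_0)$. The function $\log S$ is increasing and 1-Lipschitz, and $\beta_nh_n/N=N^{-1/2}$. Hence Lemma 3(a) implies
$$\sigma\ge\sigma_0/2\ \text{ on }[0,t_{n+1}],\qquad\sigma\le4\sigma_0\ \text{ on }[0,(1-\varepsilon)t_n].\tag{15}$$

*Case 1: $\sigma_0\ge4\delta$.* Then $e^{\beta_nD_0}\ge\delta$, so $D_0\ge-3h_n(\log N)/\sqrt N$. By (15), the inequality
$$\int_0^{t_{j+1}}\sigma\ge0.9\,\delta t_{j+1}\tag{16}$$
holds for $j=n$.

Suppose that (16) holds for some $j_0\le j\le n$. Then $P\ge0.9(1-\varepsilon-N^{-2})\nu_j$ on $R_j$, and Lemma 3(b) gives $D(t_j)\ge h_j/4$. If $j-2\ge j_0$, the same bound holds on $K_{j-1}$. By (14),
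$$\int_0^{t_{j-1}}\sigma\ge(1-\zeta)(\delta-\varepsilon)t_{j-1}\ge0.9\,\delta t_{j-1}.$$
This is (16) for $j-2$, so (A) follows by induction.

*Case 2: $\sigma_0<4\delta$.* Now $D_0<0$. By Lemma 3(a) and (14), $\sigma\le\zeta$ on $M_j$ for all $j_0\le j\le n$. Define
$$v_j=\frac1{\delta t_j}\int_0^{(1+\varepsilon)t_j}\sigma.$$
The interval $[(1+\varepsilon)t_{j+1},(1+\varepsilon)t_j]$ consists of $M_j$, $K_j$ and a set of measure $3\varepsilon t_j$. Therefore
$$v_j\le N^{-2}v_{j+1}+\sup_{K_j}\sigma+O(1/N)\qquad(j_0\le j\le n).\tag{17}$$
By (15), $v_{n+1}\le17$ and $\sigma\le16\delta$ on $K_n$. So (17) gives $v_n\le0.1$, and then $v_j\le2$ for all $j_0\le j\le n$.

Suppose that $v_{j+1}\le0.1$ for some $j_0\le j<n$. On $R_j$,
$$P\le\delta t_{j+1}t_jv_{j+1}+\zeta t_j^2+(\delta+\varepsilon)^2t_j^2\le\big(0.1+O(1/N)\big)\nu_j.$$
Lemma 3(b) gives $D(t_j)\le-h_j/4$. If $j-2\ge j_0$, the same bound holds on $K_{j-1}$, so $\sigma\le\zeta$ there. Then (17) gives $v_{j-1}\le0.1$. Induction from $j=n-1$ proves (B). ∎

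It remains to realize the reduced system on a network.

**Theorem 1.** *There are instances satisfying (H1)–(H3), with costs that are $C^\infty$ on $(0,\rho_{\max}]$, such that the MF equilibrium $\rho_\beta$ is unique for every $\beta>0$ and has no limit in $L^1$ as $\beta\to+\infty$. Such instances exist:*

*(i) on $\mathcal G_5$ with unit lengths, with optimal plans that reach $d$ for all agents entering before $T/2$;*

*(ii) among the two-route instances on either network, with every $\varphi_e'$ bounded between two positive constants.*

*Proof.* Consider first the reduced system with the costs (12). Lemma 3(c) excludes (A) when $n-j_0$ is even, and excludes (B) when $n-j_0$ is odd. By Lemma 4,
$$(-1)^{n-j_0+1}D_{\beta_n}(t_{j_0+1})\ge h_{j_0+1}/4\qquad\text{for all }n>j_0.$$
By (5) and (H3), $\|\rho_{\beta_n}-\rho_{\beta_{n+1}}\|_{L^1}$ is bounded below by a positive constant. Since $\beta_n\to+\infty$, there is no limit.

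For (ii), take $\alpha=3$, $\ell_1=\ell_2=1$ and $\kappa=\bar t^{\,4}$. Use the function $k$ of Lemma 2, which satisfies $k\le6$. On $\mathcal G_5$, add $\ell_3=\ell_4=\ell_5=7$ and increasing affine costs $\varphi_3,\varphi_4,\varphi_5$ ordered as in Definition 1. Lemma 2 then applies, with $g=0$.

For (i), take $\alpha=3$, $\kappa=0$ and $\varphi_3=\varphi_4=\varphi_5\equiv\Lambda$. Build $\varphi_1$ and $\varphi_2$ from
$$k(t)=\frac2{1-t}\ \text{ on }[0,\tfrac12),\qquad k(t)=\frac1{1-t}\ \text{ on }(\tfrac12,\tfrac56),\qquad k(t)=0\ \text{ on }(\tfrac56,1].\tag{18}$$
We must check that every MF equilibrium has $k_1=k_2=k$. Put
$$U_1(s)=\min\Big\{3,\frac1{2s}\Big\},\qquad U_2(s)=\min\Big\{6,\ 3+\frac1{2s},\ \frac2s\Big\}\ge U_1(s).$$
By (1) and (2), $V^4=V^5=\Lambda(1-t)+U_1(1-t)$ and $V^3=\Lambda(1-t)+U_2(1-t)$. So, for $e=1,2$,
$$V^e(t)-\int_t^1\varphi_e=\min\Big\{6,\ \inf_\tau\Big[\frac1{2(\tau-t)}+U_1(1-\tau)+\int_\tau^1(\Lambda-\varphi_e)\Big]\Big\}.$$
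The last integral is nonnegative, so every optimal speed is at most $12$. Hence (9) holds in every equilibrium. For $j_0$ large, it follows that the last integral vanishes for $\tau\ge1/2$.

Without that integral, the unique optimal choices on the three intervals in (18) are $\tau=(1+t)/2$, $\tau=1$, and staying. Adding the integral leaves the cost of these choices unchanged and lowers no other cost. They therefore remain the unique optimal choices, and $k_1=k_2=k$.

Moreover, $J^{p_1}=V^1$ and $J^{p_2}=V^2$, so $g=0$. The difference $J^{p_3}-J^{p_1}$ equals $(U_2-U_1)(1-\tau)$ for a moving agent and $0$ otherwise. Thus $b$ is independent of $\rho$ and lies in $[0,\log2]$.

Every equilibrium therefore solves (4)–(6). Conversely, the unique solution of (4)–(6) satisfies (9), so it induces the controls just described. Equation (3) then determines $z,\rho_3,\rho_4,\rho_5$ uniquely, and the result is an equilibrium. ∎

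## IV. THE SHARP RATE FOR SMOOTH TWO-ROUTE INSTANCES

We now consider a two-route instance satisfying

**(H4)** $\varphi_1,\varphi_2\in C^3([0,\rho_{\max}])$, with $\varphi_1',\varphi_2'>0$ on $[0,\rho_{\max}]$.

This covers the affine costs of [4, Section IV] with positive slopes. The auxiliary notation of Section III is no longer in force. The constants $c,C>0$ depend on the instance but not on $\beta$.

**Definition 2.** A *zero-noise equilibrium* is a solution of (4)–(5), with $k_e$ and $g$ as in Lemma 2, for a measurable $\sigma:[0,T]\to[0,1]$ such that $\sigma=1$ a.e. on $\{D>0\}$ and $\sigma=0$ a.e. on $\{D<0\}$. On $\mathcal G_5$, the other masses are given by (7) with $\rho_3=0$.

By (7), the errors in the downstream masses are at most $C$ times the errors in $\rho_1,\rho_2$, plus $Ce^{-\beta\Delta}$. It is therefore enough to work with $\rho=(\rho_1,\rho_2)$.

*Step 1: A stability estimate.*

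We write $v_+$ and $v_-$ for the positive and negative parts of $v$.

**Lemma 5.** *Let $(x,\rho,D)$ and $(\hat x,\hat\rho,\hat D)$ solve (4)–(5) for measurable $\sigma,\hat\sigma$ with values in $[0,1]$. Let $\chi$ be Lipschitz with $\chi(T)=0$. Put $y=D-\hat D-\chi$ and $E=\|\rho-\hat\rho\|$. Then $\|x-\hat x\|\le CE^{1/2}$ and*
$$E^2\le C\int_0^T\big(y(\sigma-\hat\sigma)\big)_-\,dt+CE^{1/2}\int_0^T|\dot\chi|\,dt.\tag{19}$$

*Proof.* Set
$$X=e^{\eta t}(x-\hat x),\quad K_e=\exp\int_0^tk_e,\quad R_1=K_1(\rho_1-\hat\rho_1),\quad R_2=K_2(\hat\rho_2-\rho_2).$$
Then $\dot X=\eta e^{\eta t}(\sigma-\hat\sigma)$ and $\dot R_e=\lambda K_ee^{-\eta t}X$.

Since $X(0)=0$ and $|\dot X|\le C$, there is an interval of length $c\|X\|$ on which $|X|\ge\|X\|/2$. Across it, $R_1$ changes by at least $c\|X\|^2$. This proves the first assertion.

Let
$$\mu_e=\frac{e^{\eta t}}{\lambda K_e^2}\int_0^1\varphi_e'\big(\hat\rho_e+s(\rho_e-\hat\rho_e)\big)\,ds.$$
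By (H4), $c\le\mu_e\le C$ and $|\dot\mu_e|\le C$. Equation (5) gives
$$\frac{d}{dt}(yX)=y\dot X-\dot\chi X+\sum_e\mu_eR_e\dot R_e.$$
Put $\Theta=\int_0^T(y\dot X)_-+\|X\|\int_0^T|\dot\chi|$. For $s<t$ we obtain
$$\sum_e\int_s^t\mu_eR_e\dot R_e\le\Theta+(yX)(t)-(yX)(s).\tag{20}$$
We claim that, for every $t$,
$$|R(t)|^2\le C\Theta+C\int_0^t|R|^2.\tag{21}$$
If $(yX)(t)\le0$, take $s=0$ in (20) and integrate by parts.

Otherwise, $t$ lies in a component $(s_0,s_1)$ of $\{yX>0\}$. Since $X(0)=y(T)=0$, the product $yX$ vanishes at both endpoints. Suppose that $X>0$ on this component; the other case follows by changing all signs. Each $R_e$ is increasing there, so
$$\int_{s_0}^{s_1}\mu_eR_e\dot R_e\ge c\,(R_e(s_1))_+^2-CR_e(s_0)^2.$$
We also have $R_e(t)^2\le R_e(s_0)^2+(R_e(s_1))_+^2$. Applying (20) on $[s_0,s_1]$ gives $|R(t)|^2\le C\Theta+C|R(s_0)|^2$. As (21) holds at $s_0$, it holds at $t$ with a larger constant.

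Gronwall's inequality now gives $\|R\|^2\le C\Theta$, which implies (19). ∎

**Lemma 6.** *There is exactly one zero-noise equilibrium $(x_\infty,\rho_\infty,D_\infty)$, and $\|\rho_\beta-\rho_\infty\|\le C\beta^{-1/2}$.*

*Proof.* The functions $(x_\beta,\rho_\beta,D_\beta)$ are bounded and equi-Lipschitz. Along a sequence $\beta\to+\infty$ they converge uniformly, while $\sigma_\beta$ converges weakly-$*$. By (6), the limit satisfies Definition 2.

Two zero-noise equilibria satisfy $(D-\hat D)(\sigma-\hat\sigma)\ge0$ a.e. They coincide by Lemma 5 with $\chi=0$.

Now let $y=D_\beta-D_\infty-\chi$, where $\beta\|\chi\|\le C$. If $y>0$ and $\sigma_\beta<\sigma_\infty$, then, apart from a null set, $D_\infty\ge0$ and
$$\sigma_\infty-\sigma_\beta\le1-\sigma_\beta\le Ce^{-\beta D_\infty-\beta y}.$$
The case $y<0$ is symmetric. Since $|y|e^{-\beta|y|}\le1/\beta$, we get
$$\big(y(\sigma_\beta-\sigma_\infty)\big)_-\le C\beta^{-1}e^{-\beta|D_\infty|}\quad\text{a.e.}\tag{22}$$
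The rate follows from (19) and (22) with $\chi=0$. ∎

**Remark 1.** Apart from two-sided bounds on $\varphi_e'$, Lemma 5 uses the smoothness of the costs only to bound $\dot\mu_e$. Theorem 1(ii) shows that the two-sided bounds alone do not suffice.

*Step 2: Switching structure of the limit.*

In this step we omit the subscript $\infty$. The points $T_1,T_2$ cut $[0,T]$ into at most three closed intervals, which we call *phases*. Derivatives at the endpoints of a phase are taken from within that phase. On each phase, $g,k_1,k_2$ are smooth and
$$\begin{aligned}D'&=g'+\varphi_1(\rho_1)-\varphi_2(\rho_2),\\ D''&=g''+\varphi_1'(\rho_1)(\lambda x-k_1\rho_1)-\varphi_2'(\rho_2)\big(\lambda(1-x)-k_2\rho_2\big).\end{aligned}\tag{23}$$
Thus $D''$ is Lipschitz on the phase. One more differentiation gives
$$D'''=A(\sigma-\bar\sigma)\quad\text{a.e.},\qquad A=\lambda\eta\big(\varphi_1'(\rho_1)+\varphi_2'(\rho_2)\big)>0,\tag{24}$$
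where $-A\bar\sigma$ collects the terms that do not contain $\sigma$. The quantity $\bar\sigma$ is a $C^1$ function of $(t,x,\rho)$, so it is Lipschitz in time on the phase. It is the response needed to keep the two costs equal.

**Definition 3.** A *triple zero* is a point of a phase at which $D=D'=D''=0$. The equilibrium is *nondegenerate* if $\bar\sigma\notin\{0,1\}$ at every triple zero. An *entry time* is a triple zero $t^*$ in the interior of a phase such that $0<\bar\sigma(t^*)<1$ and $D$ does not vanish identically on any left neighborhood of $t^*$.

Consider a compact subinterval of a phase on which $0<\bar\sigma<1$. There, (24) gives $\operatorname{sgn}(D)D'''\ge c$ a.e. on $\{D\ne0\}$. Hence
$$Q:=DD''-\tfrac12(D')^2\qquad\text{satisfies}\qquad Q'=DD'''\ge c|D|.\tag{25}$$

**Lemma 7.** *Let $[t^-,t^+]$ be such an interval, and let $t^*\in[t^-,t^+]$ be a triple zero.*

*(a) For some $t^{**}\in[t^*,t^+]$, we have $D=0$ on $[t^*,t^{**}]$ and $|D(t)|\ge c(t-t^{**})^3$ on $[t^{**},t^+]$.*

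*(b) Suppose that $t^*>t^-$ and that $D$ does not vanish identically on any left neighborhood of $t^*$. Then the zeros of $D$ in $(t^-,t^*)$ are simple and form an increasing sequence $s_n\to t^*$. For large $n$, the lengths $\delta_n=s_{n+1}-s_n$ satisfy*
$$\delta_{n+1}\ge c\delta_n,\qquad\delta_{n+i}\le C(2/3)^i\delta_n\quad(i\ge0),\tag{26}$$
$$|D(t)|\ge c\delta_n(t-s_n)(s_{n+1}-t)\quad\text{on }[s_n,s_{n+1}].\tag{27}$$
*If $\bar\sigma(t^*)=1/2$, then $\delta_{n+1}/\delta_n\to(3-\sqrt5)/2$.*

*Proof.* (a) On $[t^*,t^+]$ we have $Q\ge0$, so $D^2$ is convex and nondecreasing. Let $t^{**}$ be its last zero. This is a triple zero, after which $D$ has constant sign. Integrating $\operatorname{sgn}(D)D'''\ge c$ three times gives the bound.

(b) By (25), $Q<0$ on $[t^-,t^*)$, so all zeros there are simple. If $D$ had constant sign just before $t^*$, the formula
$$D(t)=-\tfrac12\int_t^{t^*}(s-t)^2D'''(s)\,ds$$
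would give it the opposite sign. Hence the zeros accumulate at $t^*$, and only there.

Let $\epsilon_n$ be the sign of $D$ on $(s_n,s_{n+1})$. On this interval, $\epsilon_nD'''=m_n(1+o(1))$ uniformly as $n\to\infty$. Here $m_n$ equals $A(t^*)(1-\bar\sigma(t^*))$ if $\epsilon_n=1$, and $A(t^*)\bar\sigma(t^*)$ otherwise. Put
$$\xi_n=\epsilon_nD'(s_n)>0,\qquad\omega_n=-\epsilon_nD''(s_n),\qquad\theta_n=\frac{\omega_n}{m_n\delta_n}.$$
We have $\omega_n>0$, since otherwise $\epsilon_nD$ would be convex on the interval and could not return to zero. Taylor's formula and $D(s_{n+1})=0$ give
$$\begin{aligned}6\xi_n&=m_n\delta_n^2\,(3\theta_n-1+o(1)),\\ 6\xi_{n+1}&=m_n\delta_n^2\,(3\theta_n-2+o(1)),\\ \omega_{n+1}&=m_n\delta_n\,(1-\theta_n+o(1)).\end{aligned}\tag{28}$$
By positivity, all limit points of $\theta_n$ lie in $[2/3,1]$. Comparing the two expressions for $\xi_{n+1}$, and using $\omega_{n+1}=m_{n+1}\delta_{n+1}\theta_{n+1}$, we find
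$$m_{n+1}(3\theta_n-2)\theta_{n+1}^2=m_n(3\theta_{n+1}-1)(1-\theta_n)^2+o(1).\tag{29}$$
This rules out the limit points $2/3$ and $1$. Consequently, for large $n$,
$$c\le\omega_{n+1}/\omega_n\le2/3,\qquad c\omega_n\le\delta_n\le C\omega_n,\qquad\xi_{n+1}\ge c\delta_n^2.$$
The first two estimates prove (26).

To prove (27), interpolate $\epsilon_nD$ at the nodes $s_n,s_{n+1},s_{n+1}$. The interpolating quadratic is $(\xi_{n+1}/\delta_n)(t-s_n)(s_{n+1}-t)$. The remainder is $(t-s_n)(t-s_{n+1})^2$ times a third divided difference. That difference is nonnegative because $\epsilon_nD''$ is increasing, and (27) follows.

If $\bar\sigma(t^*)=1/2$, then $m_n$ is constant. Equation (29) becomes $F_1(\theta_n)=F_2(\theta_{n+1})+o(1)$, where
$$F_1(\theta)=\log\frac{3\theta-2}{(1-\theta)^2},\qquad F_2(\theta)=\log\frac{3\theta-1}{\theta^2}.$$
On $(2/3,1)$ we have $F_1'\ge9$ and $|F_2'|\le3/2$. Both functions equal $\log\sqrt5$ at $\theta^*=(5+\sqrt5)/10$. So $\limsup|\theta_n-\theta^*|$ is at most one sixth of itself, and $\theta_n\to\theta^*$. By (28), $\delta_{n+1}/\delta_n\to(1-\theta^*)/\theta^*=(3-\sqrt5)/2$. ∎

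**Lemma 8.** *Suppose that the equilibrium is nondegenerate. Then $\{D=0\}$ is the union of a countable set and finitely many closed intervals, each contained in a phase. On these intervals $0<\bar\sigma<1$ and $\sigma=\bar\sigma$ a.e. Moreover, for $\beta\ge1$,*
$$\int_{\{D\ne0\}}e^{-\beta|D|}\,dt\le C\beta^{-1/3}.\tag{30}$$

*Proof.* By compactness, it suffices to examine small one-sided neighborhoods of each point $t_0$ within a phase.

If $t_0$ is not a triple zero, then $|D|\ge c|t-t_0|^3$ nearby. The same bound holds at a triple zero with $\bar\sigma(t_0)\notin[0,1]$, because $D'''$ then has one sign and stays away from zero.

In the remaining case, Lemma 7 leaves three possibilities on each side of $t_0$: the same cubic bound, $D\equiv0$, or the situation of part (b). The cubic bound gives (30) locally. Where $D\equiv0$, (24) gives $\sigma=\bar\sigma$.

In the situation of part (b), (27) bounds the integral over $[s_n,s_{n+1}]$ by $C\min\{\delta_n,1/(\beta\delta_n^2)\}$. Split the sum at the first index with $\delta_n\le\beta^{-1/3}$. By (26), each part is dominated by a geometric series with sum at most $C\beta^{-1/3}$. ∎

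*Step 3: Upper and lower bounds.*

**Theorem 2.** *Consider a two-route instance satisfying (H4). Then $\rho_\beta$ converges uniformly to the unique zero-noise equilibrium, with error $O(\beta^{-1/2})$. For all large $\beta$, the following also hold.*

*(i) If the limit is nondegenerate, then $\|\rho_\beta-\rho_\infty\|\le C\beta^{-2/3}$ and $\|x_\beta-x_\infty\|\le C\beta^{-1/3}$.*

*(ii) If the limit has an entry time, then $\|\rho_\beta-\rho_\infty\|\ge c\beta^{-2/3}$. If it is also nondegenerate, then $\|x_\beta-x_\infty\|\ge c\beta^{-1/3}$.*

*Proof.* The first assertion is Lemma 6. Put $E=\|\rho_\beta-\rho_\infty\|$.

(i) Let $Z$ be the union of the intervals in Lemma 8. Consider the function equal to $S^{-1}(\bar\sigma)-b$ on $Z$ and to $0$ elsewhere. It is piecewise Lipschitz. Its number of pieces, its uniform norm and its Lipschitz constants are bounded independently of $\beta$.

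Modify it by linear interpolation on intervals of length $\beta^{-1/3}$ at its jumps and at $T$. This gives a Lipschitz function $f_\beta$ with
$$f_\beta(T)=0,\qquad\|f_\beta\|+\int_0^T|\dot f_\beta|\le C.$$
Apply Lemma 5 with $\chi=f_\beta/\beta$. Almost everywhere on the unmodified part of $Z$,
$$\sigma_\beta=S\big(\beta y+S^{-1}(\sigma_\infty)\big),$$
so $y(\sigma_\beta-\sigma_\infty)\ge0$ there. The modified set has measure $O(\beta^{-1/3})$. Hence (19), (22) and (30) give
$$E^2\le C\beta^{-4/3}+CE^{1/2}\beta^{-1}.$$
Whichever term on the right is larger, we obtain $E\le C\beta^{-2/3}$. The bound on $x$ follows from Lemma 5.

(ii) Let $t^*$ be an entry time. Fix $M\ge1$ and suppose that $E\le M\beta^{-2/3}$. Put $h=\kappa\beta^{-1/3}$, where $\kappa>0$ will be chosen in terms of $M$.

In the notation of Lemma 7(b), let $n$ be the largest index with $\min\{\delta_{n-1},\delta_n\}\ge h$. It exists for large $\beta$ and tends to infinity with $\beta$. Since $\delta_{n+1}<h$, (26) gives $t^*-s_n\le Ch$.

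Let $I=[s_n-h,s_n+h]$. The response $\sigma_\infty$ equals $0$ on one half of $I$ and $1$ on the other. Since $t^*$ is a triple zero, $|D_\infty'|\le Ch^2$ on $I$. By (5), $|D_\beta'|\le C(h^2+E)$ there. As $b$ is constant on $I$,
$$\operatorname{osc}_I\sigma_\beta\le C\beta h(h^2+E)\le C(\kappa^3+\kappa M).$$
Choose $\kappa$ so that the right side is at most $1/2$.

Fix an odd function $\zeta\in C_c^\infty((-1,1))$ with $\zeta\ge0$ on $(0,1)$ and $\int_0^1\zeta=1$. Then
$$\Big|\int_I(\sigma_\beta-\sigma_\infty)\,\zeta\Big(\frac{t-s_n}h\Big)dt\Big|\ge\frac h2.\tag{31}$$
On the other hand, (4) gives
$$\eta(\sigma_\beta-\sigma_\infty)=(\partial_t+\eta)(x_\beta-x_\infty),\qquad\lambda(x_\beta-x_\infty)=(\partial_t+k_1)(\rho_{\beta,1}-\rho_{\infty,1}),$$
and $k_1$ is smooth near $t^*$. One integration by parts bounds the left side of (31) by $C\|x_\beta-x_\infty\|$. A second bounds it by $CE/h$. Therefore
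$$\|x_\beta-x_\infty\|\ge ch,\qquad E\ge ch^2.$$
Taking $M=1$ proves the bound on $E$, since there is nothing to prove when $E>\beta^{-2/3}$. In the nondegenerate case, (i) supplies an $M$ that works for all large $\beta$, and the bound on $x$ follows. ∎

Finally, we show that the two hypotheses of Theorem 2 hold together on an open set. Call a two-route instance *symmetric* if
$$\ell_1=\ell_2<2\alpha T,\qquad\varphi_1=\varphi_2,\qquad\gamma=0,\qquad x_0=1/2.$$
The inequality says that early agents move. We keep the network, $T$ and $\rho_{\max}$ fixed. Closeness of instances refers to the other numerical parameters and to the $C^2$ norm for $\varphi_1,\varphi_2$.

**Theorem 3.** *Fix a symmetric two-route instance satisfying (H4). Consider any sufficiently close two-route instance that satisfies (H4) and*
$$\frac{\ell_2^2-\ell_1^2}{T^3}+\lambda\big(\varphi_1'(0)x_0-\varphi_2'(0)(1-x_0)\big)\ne0.\tag{32}$$
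*Its zero-noise equilibrium is nondegenerate and has an entry time $t^*$. Hence, for all large $\beta$,*
$$c\beta^{-2/3}\le\|\rho_\beta-\rho_\infty\|\le C\beta^{-2/3},\qquad c\beta^{-1/3}\le\|x_\beta-x_\infty\|\le C\beta^{-1/3}.$$
*In the limit, the best route changes infinitely often before $t^*$, and the two route costs agree on an interval starting at $t^*$. If only $x_0$ is perturbed, the ratio of consecutive intervals between changes tends to $(3-\sqrt5)/2$.*

*Proof.* In the symmetric instance, the zero-noise equilibrium has $x\equiv\sigma\equiv1/2$, $\rho_1=\rho_2$ and $D\equiv0$. The compactness argument and the uniqueness in Lemma 6 show that the zero-noise equilibria of nearby instances converge uniformly to this one. Below, $o(1)$ refers to this convergence of instances, and all constants are uniform.

On the first and last phases, $k_1=k_2$ and the first three derivatives of $g$ are $o(1)$. By (23) and the definition of $\bar\sigma$, we have $D',D''=o(1)$ and $\bar\sigma=1/2+o(1)$ there. If $T_1<T_2$, then on the middle phase
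$$D''=\frac{\ell_2^2}{(T-t)^3}+\varphi_2'(\rho_2)k_2\rho_2+o(1)>0,$$
so this phase contains no triple zero. The case $T_2<T_1$ is symmetric. This proves nondegeneracy.

Let $[0,T']$ be the first phase. On it, (25) holds and $Q=o(1)$. We claim that $D=0$ on $[T'/3,2T'/3]$.

Let $I\subset[0,T']$ be an interval of length $h$ with endpoint $t$. Since $|D'''|\le C$, Taylor's formula and the equivalence of norms on quadratic polynomials give
$$h^i|D^{(i)}(t)|\le C\Big(h^{-1}\int_I|D|+h^3\Big),\qquad i=0,1,2.$$
So there is a constant $K$ such that $\int_I|D|\le h^4$ implies $|Q(t)|<Kh^4$. If $Q(t)\ne0$ and $h=(|Q(t)|/K)^{1/4}$, we must therefore have $\int_I|D|>h^4$. By (25), $Q$ then increases across $I$ by at least $c|Q(t)|$.

Apply this repeatedly, moving forward from $0$ as long as $Q$ is negative. The values $|Q|$ and the step lengths decrease geometrically. The total length is at most $C|Q(0)|^{1/4}<T'/3$, so $Q(T'/3)\ge0$. Moving backward from $T'$ gives $Q(2T'/3)\le0$ in the same way. By (25), the claim follows.

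Let $t^*\le T'/3$ be the first triple zero. Condition (32) says that $D''(0)\ne0$, so $t^*>0$ and $t^*$ is an entry time. Since $Q(t^*)=Q(2T'/3)=0$, we have $D=0$ on $[t^*,2T'/3]$. Theorem 2 gives the rates, and Lemma 7(b) gives the infinitely many changes.

If only $x_0$ is perturbed, (23) shows that $\rho_1=\rho_2$ and $x=1/2$ at $t^*$. Thus $\bar\sigma(t^*)=1/2$, and the last assertion of Lemma 7 applies. ∎

**Remark 2.** Condition (32) is open, and it is dense because it can be achieved by perturbing $x_0$. The simplest example is $\mathcal G_2$ with $T=\lambda=\eta=\alpha=\ell_1=\ell_2=1$, costs $\varphi_1(s)=\varphi_2(s)=s$, and any $x_0\ne1/2$ close enough to $1/2$.

## V. CONCLUSIONS

Under the hypotheses of [4], the existence theorem cannot be strengthened to convergence as the noise vanishes, even when the costs are monotone and the equilibrium is unique. For two-route instances with constant throughput and $C^3$ costs of positive derivative, convergence does hold. The optimal exponent for nondegenerate limits is $2/3$, and the lower bound comes from the switches that accumulate before the route costs become equal.

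Two questions are not settled here. For degenerate two-route limits we have proved only the exponent $1/2$. We also do not know whether smooth costs with positive derivative ensure convergence for all data on $\mathcal G_5$. There the exit times may depend on future masses, so the reduction of Section II is not available.
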